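# Storage Investment Without a Pure Equilibrium: A Sharp Penalty Threshold for Two Suppliers with Uniform Generation, and Universality Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the local energy market of Zhao, Wang, Huang and Lin, renewable suppliers decide whether to buy storage and then compete in prices under a price cap $\bar p$ and a shortfall penalty $\lambda>\bar p$. Two identical suppliers always have a pure investment equilibrium, and the heterogeneous case was left open. We show that existence fails, and we determine exactly when for uniform generation. Two suppliers whose outputs are uniform between zero and capacity have a pure equilibrium for all capacities, demands and storage costs if and only if $\lambda\ge2\bar p$. The counterexample needs only one time slot and two suppliers whose outputs differ in scale. It extends to every bounded output with a continuous positive density whose distribution function $F$ and mean $\mu$ satisfy $\lambda F(\mu)<\bar p$. With many slots, and suppliers allowed to be idle in some, every two-action game is strategically equivalent to a storage-investment game, at every penalty. With many suppliers and idle slots, pure equilibria are NP-hard to detect and mixed equilibria are PPAD-hard to compute, even for uniform generation and $\lambda>2\bar p$.

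## I. Introduction

### A. Background and motivation

A renewable supplier who sells a day ahead pays a penalty on the energy he fails to deliver. Storage removes this risk. It also changes the quantity he offers, and hence the prices of his competitors. Zhao, Wang, Huang and Lin [1] described these effects by a three-stage game of investment, bidding and purchase. They showed that competition can make random generation more profitable than stable generation.

Their Theorem 4 gives the conditions under which each investment profile is an equilibrium, but it does not say whether some profile always qualifies. They report that one does when the two suppliers are identical. For heterogeneous suppliers they find pure equilibria in simulation and leave existence open [1, Section VI-B and the simulation appendix]. We therefore ask *how far the existence of a pure storage-investment equilibrium extends, and what restrictions the energy market places on the investment game.*

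### B. Main results and contributions

We keep the market rules of [1], including its weakly dominant quantity bids. Our results hold whichever price equilibrium is played in each subgame.

- First, *two suppliers of different sizes may have no pure equilibrium* (Theorem 1). Take any regular output distribution (Section II) with $\lambda F(\mu)<\bar p$. Then two scaled copies of it have no pure equilibrium in a single slot, for suitable demand and storage costs. At the penalty $\lambda=1.5\bar p$ used in most simulations of [1], this covers every regular log-concave distribution.
- Second, *for two suppliers with uniform generation, the threshold is exactly $\lambda=2\bar p$* (Theorem 2). At or above it, a rival's storage never raises the value of one's own, so a pure equilibrium always exists.
- Third, *in general the market places no restriction on investment incentives* (Theorem 3). Every $n$-player two-action game arises from scaled copies of two fixed distributions. For $n\ge3$, the construction leaves some suppliers idle in some slots. With idle slots and $\lambda>2\bar p$, uniform generation already gives non-existence for three suppliers and computational hardness for many (Theorem 4).

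The main technical difficulty is the subgame in which neither supplier has storage, which [1] solves only numerically. We bound its revenue by transplanting an equilibrium price distribution from another subgame (Proposition 1).

The closest work besides [1] studies capacity choice followed by Bertrand–Edgeworth competition. Acemoglu, Bimpikis and Ozdaglar [2] prove that pure capacity equilibria exist under inelastic demand. Under uncertain demand, Reynolds and Wilson [3] show that *symmetric* pure equilibria can fail, while de Frutos and Fabra [4] obtain existence through submodularity, which is also our route in Theorem 2. Deneckere and Kovenock [5] treat unequal unit costs. In these models investment only adds capacity. Storage instead removes a convex cost, and it may lower the quantity offered. Later work on storage and renewables proves pure existence under a linear price function [6], or compares pricing rules without an investment stage [7]. Hajiaghayi and Shin [8] prove hardness of the pricing game in Bertrand networks, whereas our hard instances have explicit pricing revenues. Our reductions start from problems of Papadimitriou and Peng [9]. We know of no earlier answer to the existence question of [1].

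Section II gives the model. Sections III and IV analyze pricing and investment. Section V works out an example, Section VI treats many suppliers, and Section VII concludes. The proofs are in the appendices.

## II. System Model

We normalize $\bar p=1$, so that $\lambda>1$.

### A. Suppliers and consumers

There are $n$ suppliers and finitely many equally weighted time slots, which correspond to the hour–month pairs of [1]. Each slot has an inelastic demand $D>0$ and an output $X_i$ for each supplier. We omit the slot index.

Supplier $i$ is *idle* in a slot if $X_i=0$, as solar generation is at night. Otherwise he is *active*, and $X_i$ is *regular*: its density is continuous and positive on a bounded interval $(0,\bar X_i)$ and zero elsewhere. We write $F_i$ for its distribution function and $\mu_i$ for its mean. "Uniform" always means uniform on $[0,\bar X_i]$.

### B. The three-stage model

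**Stage I.** Each supplier chooses $\varphi_i\in\{0,1\}$ once for all slots. Choosing $\varphi_i=1$ costs $C_i>0$ and replaces his output by its mean in every slot.

**Stage II.** In each slot, each active supplier bids a price $p\in[0,1]$ together with the weakly dominant quantity of [1, Theorem 1]:
$$
y_i(p)=\begin{cases}\min\{D,\mu_i\},&\varphi_i=1,\\ \min\{D,F_i^{-1}(p/\lambda)\},&\varphi_i=0.\end{cases}
$$
Truncating the quantity at $D$ changes no allocation.

**Stage III.** Consumers buy in increasing order of price. Tied suppliers are served in some order, possibly random. In [1] this order maximizes total revenue, and a price equilibrium, possibly mixed, then exists [1, Lemma 1 and Proposition 12].

A supplier without storage who sells $x$ at price $p$ earns $px-\lambda\mathbb E(x-X_i)^+=\int_0^x(p-\lambda F_i(v))\,dv$. Hence, with or without storage, a supplier who bids $p$ and faces residual demand $r\ge0$ earns
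$$
R_i(p,r)=\int_0^p\min\{y_i(s),r\}\,ds .
$$
If he sells his whole offer, he earns $V_i(p)=\int_0^py_i(s)\,ds$. Note that $V_i$ depends only on his own storage decision.

Let $\pi_i$ be his equilibrium revenue in a slot. His profit $\Pi_i(\varphi)$ is the sum of $\pi_i$ over the slots, minus $C_i\varphi_i$. Averaging over the slots, as in [1], only rescales $C_i$. Multiplying the demand and all outputs in a slot by a constant multiplies its revenues by that constant.

**Definition 1 (contracting and expanding outputs).** A regular output is *contracting* if $\lambda F(\mu)<1$, and *expanding* if $\lambda F(\mu)>1$.

At the price cap, storage lowers the offer of a contracting output from $F^{-1}(1/\lambda)$ to $\mu$, and it raises the offer of an expanding one. In either case,
$$
\int_0^1F^{-1}(s/\lambda)\,ds<\mu, \tag{1}
$$
because $\mu$ is the average of the strictly increasing integrand over $[0,\lambda]$.

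## III. Equilibrium Analysis of Stage II

### A. The common lower support

The first lemma adapts a standard argument; compare [1, Lemma 1], [2], and Siegel's analysis of all-pay contests [10]. Indices range over the active suppliers, of whom there are at least two.

**Lemma 1 (revenue bounds).** *Suppose that $\sum_{j\ne k}y_j(1)\le D$ for every $k$, which always holds for two suppliers. Then every price equilibrium has the following properties.*

*(i) All price distributions have the same lower support $l$, and $\pi_i=V_i(l)$.*

*(ii) For every $i$, $V_i(l)\ge R_i\big(1,D-\sum_{j\ne i}y_j(1)\big)$.*

*(iii) For some $k$, $V_k(l)\le R_k\big(1,D-\sum_{j\ne k}y_j(l)\big)$.*

*Moreover, $l=1$ if and only if $\sum_jy_j(1)\le D$.*

We call a supplier *marginal* if he satisfies (iii). We call $L_i=V_i(1)-\pi_i=\int_l^1y_i$ the *loss* of supplier $i$ from competition. For two suppliers, a superscript $\varphi_1\varphi_2$ identifies the subgame. For example, $l^{10}$ is the lower support when only supplier 1 has storage.

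### B. Two bounds for uniform generation

Consider two active suppliers with uniform outputs, and let $\theta=\lambda/2\ge1$. Scale the slot so that $D=1$. Put $b_i=\bar X_i/\lambda$, and label the suppliers so that $b_1\le b_2$. The offers with and without storage are
$$
m_i=\min\{1,\theta b_i\},\qquad y_i(p)=\min\{1,b_ip\}\le m_i. \tag{2}
$$
In this setting, $y_i$, $R_i$ and $V_i$ always refer to a supplier *without* storage.

**Proposition 1 (comparison across subgames).** *In setting (2), $\pi_2^{00}\le R_2(1,\pi_2^{01})$.*

Thus the larger supplier's revenue when nobody invests is at most a concave function of his revenue when he alone invests. Neither equilibrium has to be computed. The next bound protects the smaller supplier when he alone invests.

**Proposition 2 (price floor).** *In setting (2), let $\kappa=\min\{1,1/b_2\}$. Then $l^{10}\ge\kappa/(1+\sqrt{2\kappa})$.*

This expression appears in [1, proof of Theorem 3] as the exact lower support when $m_1=1$ and $b_2>1$.

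## IV. Equilibrium Analysis of Stage I

For two suppliers, define
$$
\Delta_i=\pi_i^{11}+\pi_i^{00}-\pi_i^{10}-\pi_i^{01}.
$$
This is the amount by which the rival's storage raises the value of supplier $i$'s own storage in the slot.

### A. Non-existence of a pure equilibrium

**Theorem 1 (non-existence).** *Let $X$ be contracting. For every sufficiently small $\varepsilon>0$, there are a demand $D$ and costs $C_1,C_2>0$ such that the one-slot market with outputs $X_1=\varepsilon X$ and $X_2=X$ has no pure storage-investment equilibrium.*

Storage makes the small supplier offer less, which frees demand for the large one. In the construction, that demand is worth more to the large supplier when he can serve it without penalty, so he wants to copy the small supplier's decision. The small supplier gains more from the resulting rise in prices when the large one has no storage, so he wants to do the opposite.

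A symmetric output has $F(\mu)=1/2$, so it is contracting whenever $\lambda<2$. A log-concave output has $F(\mu)\le1-1/e$ by Grünbaum's inequality [11, Lemma 5.4], so it is contracting whenever $\lambda<e/(e-1)\approx1.58$.

### B. The sharp threshold for uniform generation

**Theorem 2 (penalty threshold).** *Consider two suppliers whose outputs are uniform whenever they are active.*

*(a) If $\lambda\ge2$, then $\Delta_1\le0$ and $\Delta_2\le0$ in every slot. Consequently, a pure storage-investment equilibrium exists for any number of slots and for all capacities, demands and costs.*

*(b) If $1<\lambda<2$, some one-slot market has no pure storage-investment equilibrium.*

Capacities and demand may vary freely across slots, and so may the identity of the larger supplier. The threshold is the penalty at which storage stops lowering the quantity offered at the price cap.

## V. A Numerical Example

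Let $\lambda=1.5$ and $D=39.5$, with $X_1$ uniform on $[0,6]$ and $X_2$ uniform on $[0,72]$. The offers are $3$ and $36$ with storage, and $4p$ and $\min\{39.5,48p\}$ without. Lemma 1 bounds all the revenues.

- In subgame 11, total supply is below demand, so $l=1$.
- In subgame 01, part (ii) gives $2l^2\ge R_1(1,3.5)=63/32$. Supplier 2 is not marginal, since that would require $36l\le39.5-4l$. Hence $l=\sqrt{63/64}$.
- In subgames 10 and 00, giving up $t$ units at the cap costs supplier 2 the amount $\Lambda(t)=t(17+t)/96$. Thus $L_2\le\Lambda(4)=7/8$ and $l>0.9778$. Then $y_2(l)=D$, so supplier 1 is not marginal. It follows that $L_2^{10}=\Lambda(3)$ and $\Lambda(3.91)\le L_2^{00}\le\Lambda(4)$, with $l=1-L_2/D$.

| $(\pi_1,\pi_2)$ | Supplier 2 invests | Supplier 2 does not |
|---|---|---|
| Supplier 1 invests | $(3,\ 36)$ | $(2.9525\ldots,\ 22.622\ldots)$ |
| Supplier 1 does not | $(1.96875,\ 35.717\ldots)$ | in $[1.912,1.915]\times[22.372,22.396]$ |

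With $C_1=1.035$ and $C_2=13.36$, every move in the cycle $00\to10\to11\to01\to00$ strictly benefits the mover. The cost intervals that produce this cycle are narrow, and we do not claim that non-existence is typical.

## VI. Extensions: The Oligopoly Model

Fix an expanding output $X^+$ and a contracting output $X^-$. Both exist for every $\lambda>1$. Indeed, $F(x)=x^\alpha$ on $[0,1]$ has $F(\mu)\to1$ as $\alpha\to0$, and its reflection has $F(\mu)\to0$.

Our building blocks are slots in which supply exceeds demand at exactly one investment profile of the active suppliers.

**Lemma 2 (elementary slots).** *Let $S$ be a set of at least two suppliers, and let all others be idle.*

*(a) Give each $i\in S$ an expanding output, and let $D=\sum_{i\in S}\mu_i-E$, where $0<E\le\min_{i\in S}\big(\mu_i-F_i^{-1}(1/\lambda)\big)$. Then*
$$
L_i=\frac{E\mu_i}{\max_{j\in S}\mu_j}\prod_{j\in S}\varphi_j\qquad(i\in S).
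$$

*(b) Give one supplier $k\in S$ the output $X^-$, and the rest of $S$ the output $X^+$. There are a demand and constants $\omega_i>0$ such that*
$$
L_i=\omega_i(1-\varphi_k)\prod_{j\in S\setminus\{k\}}\varphi_j\qquad(i\in S).
$$

### A. Every two-action game occurs

**Theorem 3 (universality).** *Let $\lambda>1$ and $n\ge2$, and let $U_1,\dots,U_n:\{0,1\}^n\to\mathbb R$ be arbitrary. There is a market with fewer than $2^{n+1}$ slots and positive storage costs in which $\Pi_i(\varphi)-U_i(\varphi)$ does not depend on $\varphi_i$, for every $i$. Every output is a nonnegative multiple of $X^+$ or $X^-$. For $n=2$, three slots suffice and nobody is idle.*

The investment game and the game $U$ therefore have the same best responses, and the same pure and mixed equilibria. Taking $U$ to be matching pennies shows that Theorem 2(a) fails at every penalty if the distributions are unrestricted.

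### B. Uniform generation with more than two suppliers

**Theorem 4 (non-existence and hardness).** *Fix a rational $\lambda>2$. Consider markets with rational data, uniform outputs, and two active suppliers in each slot.*

*(a) Some such market with three suppliers has no pure storage-investment equilibrium.*

*(b) Deciding whether a pure storage-investment equilibrium exists is NP-hard.*

*(c) Computing a mixed storage-investment equilibrium is PPAD-hard.*

Part (a) shows that Theorem 2(a) does not extend to three suppliers.

## VII. Conclusion

A pure storage-investment equilibrium need not exist for heterogeneous suppliers. For two suppliers with uniform generation, it is guaranteed exactly when the penalty is at least twice the price cap. The guarantee is lost with other distributions, or with a third supplier and idle slots. It remains open which other families of distributions admit a guarantee for two suppliers.

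## Appendix A: Proofs of Stage II

### Proof of Lemma 1

By the hypothesis, every supplier except the last in the serving order sells his whole offer.

(i) Let $l$ be the largest lower support, attained by supplier $k$. A supplier $i\ne k$ who bids $p<l$ is not last and earns $V_i(p)$, which is strictly increasing. No such bid is optimal, so all lower supports equal $l$. Every supplier now earns $V_i(p)$ at any $p<l$, which gives $\pi_i\ge V_i(l)$; this is trivial if $l=0$. Optimal bids at or arbitrarily near $l$ give $\pi_i\le V_i(l)$.

(ii) Bidding $1$ earns at least the stated amount.

(iii) The claim is immediate if $l=0$ or $\sum_jy_j(l)\le D$. Otherwise the last supplier always sells less than his offer. Let $u$ be the largest upper support. If two suppliers had atoms at $u$, some supplier would be last in a tie at $u$ with positive probability, and he would gain by bidding slightly less.

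Hence there is a supplier $k$ with upper support $u$ whose rivals have no atom there. He has optimal bids at or arbitrarily near $u$, along which his probability of being last tends to one. When he is last, he earns at most $R_k(1,D-\sum_{j\ne k}y_j(l))$. This proves (iii).

Finally, $\sum_jy_j(1)\le D$ implies $l=1$ by (ii), and the converse follows from (iii). ∎

### Proof of Proposition 1

Write $w=l^{00}$. If $w=1$, then $y_1(1)+y_2(1)\le1$. Lemma 1(ii) gives $\pi_2^{01}\ge y_2(1)$, so both sides equal $V_2(1)$.

Assume that $w<1$. Let $G_1,G_2$ be the equilibrium price distribution functions in subgame 00. For $\{i,j\}=\{1,2\}$, put
$$
K_i(p,q)=V_i(p)-R_i(p,1-y_j(q))=\int_0^p\big(y_i(s)+y_j(q)-1\big)^+ds .
$$
This is what supplier $i$ loses at price $p$ when he is served after a rival who bids $q$.

*Step 1: indifference.* A bid $p$ earns at least $V_i(p)-K_i(p,p)$. Let $p\downarrow w$. If $y_1(w)+y_2(w)<1$, then eventually $K_i(p,p)=0$. If this sum equals $1$, then $w>0$ and $K_i(p,p)=O((p-w)^2)$. In either case a bid slightly above $w$ earns more than $V_i(w)$, which is impossible. So the sum exceeds $1$, which gives $w>0$ and $K_i(w,w)>0$.

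We now recall the standard support argument behind [1, Lemma 1].

- If $G_j$ has no mass on an open interval, supplier $i$'s revenue there is either zero or strictly increasing. So $G_i$ has no mass there either.
- Undercutting rules out a common atom.
- An atom of $G_j$ at $p<1$ makes $i$'s revenue jump down across $p$. Then $G_i$ has no mass at or just above $p$, and $j$ gains by raising his bid. So there are no atoms below $1$.
- The left end of a gap in $(w,1)$ would be an optimal bid by continuity, yet a slightly higher bid would beat it. So there are no gaps.

Therefore
$$
\int_{[0,p]}K_i(p,q)\,dG_j(q)=V_i(p)-V_i(w)\qquad(w\le p<1), \tag{3}
$$
and at most one of $G_1,G_2$ has an atom at $1$.

*Step 2: a comparison principle.* Let $G$ be any distribution function on $[0,1]$, and let $w<u\le1$. We claim that
$$
\int_{[0,p]}K_i(p,q)\,dG(q)\ge V_i(p)-V_i(w)\ \text{ on }[w,u)\quad\Longrightarrow\quad G\ge G_j\ \text{ on }[0,u). \tag{4}
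$$
Put $W=G_j-G$, which is nonpositive below $w$. The kernel is Lipschitz in $q$, with $0\le\partial_qK_i\le b_j$. Subtracting the hypothesis from (3) and integrating by parts gives
$$
K_i(p,p)W(p)\le\int_0^p\partial_qK_i(p,q)W(q)\,dq\le b_j\int_w^pW^+(q)\,dq .
$$
Since $K_i(p,p)\ge K_i(w,w)>0$, Grönwall's inequality gives $W^+=0$ on $[w,u)$.

*Step 3: the larger supplier's revenue at the cap.* Put $B_i=\int R_i(1,1-y_j(q))\,dG_j(q)$. We show that
$$
V_2(w)\le B_2. \tag{5}
$$
If $G_1$ has no atom at $1$, letting $p\uparrow1$ in (3) gives equality. Otherwise $G_2$ has no atom at $1$, and the same limit gives $B_1=V_1(w)>0$. This forces $y_2(w)<1$, so $w<u:=\min\{1,1/b_2\}$.

For $w\le q\le p\le u$, we have $V_i(p)=b_ip^2/2$ and
$$
K_i(p,q)=\frac{b_i}2\big(p-\tau_i(q)\big)^2,\qquad \tau_i(q)=\frac{1-b_jq}{b_i}=q-\frac{(b_1+b_2)q-1}{b_i}.
$$
Here $0\le\tau_1\le\tau_2\le q$, so $K_1/b_1\ge K_2/b_2$. By (3) for $i=2$, the hypothesis of (4) holds for $i=1$ and $G=G_1$. Thus $G_1\ge G_2$ on $[0,u)$.

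The function $f(q)=R_1(1,1-y_2(q))$ is continuous, nonincreasing, and constant on $[u,1]$. Hence $B_1\le\int f\,dG_1$. Moreover, for $q\ge w$,
$$
f(q)/b_1\le R_2(1,1-y_1(q))/b_2 .
$$
For $q\le u$, the two sides are $\int_0^1\min\{s,\tau_i(q)\}\,ds$ with $i=1$ and $i=2$. For $q>u$, the left side is zero. We conclude that $V_2(w)/b_2=V_1(w)/b_1=B_1/b_1\le B_2/b_2$, which is (5).

*Step 4: transplanting a strategy.* Let $G$ be supplier 1's equilibrium price distribution in subgame 01, and let $v=\pi_2^{01}$. Fix $p\in(0,1]$. For $q\sim G$, put $r=1-y_1(q)\mathbf 1\{q\le p\}$. Equilibrium in subgame 01 gives $p\,\mathbb E\min\{m_2,r\}\le v$.

The function $R_2(p,\cdot)$ is concave and nondecreasing, and by (2) it is constant beyond $m_2$. Jensen's inequality therefore gives
$$
\mathbb E\,R_2(p,r)\le R_2(p,v/p)=\int_0^1\min\{p\,y_2(ps),v\}\,ds\le R_2(1,v). \tag{6}
$$
The left side equals $V_2(p)-\int_{[0,p]}K_2(p,q)\,dG(q)$.

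Suppose that $R_2(1,v)<V_2(w)$. Then (4) gives $G\ge G_1$. Since $R_2(1,1-y_1(q))$ is nonincreasing in $q$, (6) at $p=1$ and (5) give $R_2(1,v)\ge B_2\ge V_2(w)$. This is a contradiction. ∎

### Proof of Proposition 2

Write $x=l^{10}$, and let $G$ be supplier 2's price distribution in subgame 10. Put $\bar y(q)=\min\{1,q/\kappa\}\ge y_2(q)$ and $Z(p)=\int_{[0,p]}\bar y\,dG$.

When served second, supplier 1 sells $\min\{m_1,1-y_2(q)\}\ge m_1(1-\bar y(q))$. His equilibrium revenue is $m_1x$, so $x\ge p(1-Z(p))$. That is, $Z(p)\ge1-x/p$ for $0<p\le1$.

For $0<q<\kappa$, we have $\bar y(q)\big(1+\int_q^\kappa\kappa p^{-2}dp\big)=1$. For $q\ge\kappa$, we have $\bar y(q)=1$. Integrating against $G$ gives
$$
1\ge Z(1)+\int_0^\kappa\kappa p^{-2}Z(p)\,dp .
$$
If $x=0$, the integral diverges, which is impossible. If $0<x<\kappa$, we obtain
$$
1\ge1-x+\int_x^\kappa\frac{\kappa}{p^2}\Big(1-\frac xp\Big)dp=1-x+\frac{(\kappa-x)^2}{2\kappa x}.
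$$
Hence $\kappa-x\le\sqrt{2\kappa}\,x$, as claimed. If $x\ge\kappa$, there is nothing to prove. ∎

## Appendix B: Proofs of Stage I

### Proof of Theorem 1

Put $y(p)=F^{-1}(p/\lambda)$, $b=y(1)>\mu$, and $\beta=1-\lambda F(\mu)\in(0,1)$. Fix $\eta$ with
$$
\beta(b-\mu)<\eta<\min\Big\{b-\mu,\ \frac{\beta(b^2-\mu^2)}{b}\Big\}. \tag{7}
$$
This interval is nonempty because $\beta<1$ and $\mu>0$. Set $D=\mu+\varepsilon(b-\eta)$. For small $\varepsilon$ we have $\varepsilon b<D<b$, so only supplier 2's offer without storage is truncated. All limits below are taken as $\varepsilon\to0$, and they are uniform over price equilibria.

*Subgame 11.* Total supply is $\mu+\varepsilon\mu<D$, so both losses vanish.

*The other three subgames.* Put $\Lambda(t)=V_2(1)-R_2(1,D-t)$. For $0\le t\le\varepsilon b$,
$$
\Lambda(t)=\begin{cases}\big(t-\varepsilon(b-\eta)\big)^+,&\varphi_2=1,\\[2pt] \int_{D-t}^D(1-\lambda F(v))\,dv=(\beta+o(1))\,t,&\varphi_2=0.\end{cases}
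$$
Lemma 1(ii) gives $\int_l^1\min\{\mu,y\}\le L_2\le\Lambda(y_1(1))\le\varepsilon b$. Hence $l\to1$. On $[l,1]$, the offer $y_2$ therefore equals $\mu$ if $\varphi_2=1$, and it equals $D$ if $\varphi_2=0$.

Supplier 1 is not marginal. If $\varphi_2=0$, marginality would give $V_1(l)\le0$. In subgame 01, it would give $\int_0^ly\le\int_0^1\min\{y,b-\eta\}$. Both inequalities fail for $l$ near $1$.

So supplier 2 is marginal, and $\Lambda(y_1(l))\le L_2\le\Lambda(y_1(1))$. Also, $L_1/L_2=\int_l^1y_1\big/\int_l^1y_2\sim y_1(1)/\mu$. These facts give the following limits.

| Subgame | $L_2/\varepsilon$ | $\mu L_1/\varepsilon^2$ |
|---|---|---|
| 01 | $\eta$ | $\eta b$ |
| 10 | $\beta\mu$ | $\beta\mu^2$ |
| 00 | $\beta b$ | $\beta b^2$ |

*Choice of costs.* Let $A_i$ be the increase in $V_i(1)$ caused by storage. By (1), both $A_1/\varepsilon$ and $A_2$ have positive limits. The revenue gains from investing are as follows.

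| | Rival has storage | Rival has none |
|---|---|---|
| Supplier 1 | $A_1+\varepsilon^2(\eta b+o(1))/\mu$ | $A_1+\varepsilon^2(\beta(b^2-\mu^2)+o(1))/\mu$ |
| Supplier 2 | $A_2+\varepsilon(\beta\mu+o(1))$ | $A_2+\varepsilon(\beta b-\eta+o(1))$ |

Let $C_i$ be the average of the two entries in row $i$, with the $o(1)$ terms dropped. Then $C_i>0$ for small $\varepsilon$. By (7), supplier 1 strictly prefers to differ from his rival, and supplier 2 strictly prefers to match. No pure profile satisfies both. ∎

### Proof of Theorem 2

Part (b) follows from Theorem 1, since a uniform output has $F(\mu)=1/2$.

For part (a), note that a $2\times2$ game without a pure equilibrium has a strict improvement cycle through all four profiles. One player then strictly prefers to match the other, so his $\Delta_i$, summed over the slots, is positive. It therefore suffices to prove $\Delta_1,\Delta_2\le0$ in each slot. Both vanish if a supplier is idle, so we work in setting (2).

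*Step 1: notation.* Write
$$
a=l^{11},\qquad x=l^{10},\qquad z=l^{01},\qquad w=l^{00}.
$$
Put $\gamma_i=\min\{\theta,1/b_i\}$ and $g_i(s)=y_i(s)/m_i=\min\{1,s/\gamma_i\}$. Then $g_1\le g_2$. Write $\gamma=\gamma_2$, so that $\kappa=\min\{1,\gamma\}$. On $[0,1]$, define
$$
\Phi(v)=\int_0^vg_2,\qquad \Psi(v)=\int_0^1\min\{g_2(s),v\}\,ds,\qquad H=\Phi^{-1}\circ\Psi,\qquad J=\Psi-\Phi .
$$
The function $\Phi$ is convex and strictly increasing. The function $\Psi$ is concave, nondecreasing and 1-Lipschitz. Hence $H$ and $J$ are concave. Since $H(0)=0$ and $H(1)=1$, we have $H(v)\ge v$, and
$$
J(v)=\int_v^{H(v)}g_2\le H(v)-v. \tag{8}
$$

*Step 2: the larger supplier.* If $m_1+m_2\le1$, then $a=1$. Otherwise, Lemma 1 gives $m_i(1-a)\le m_1+m_2-1$ for both $i$, with equality for at least one, and hence for $i=2$. In both cases $m_2a=\min\{m_2,1-m_1\}$.

Lemma 1(ii) in subgames 01 and 10, together with Proposition 1, now gives
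$$
z\ge a,\qquad x\ge H(a),\qquad w\le H(z). \tag{9}
$$
Therefore
$$
\Delta_2/m_2=a-z+\Phi(w)-\Phi(x)\le a-z+\Psi(z)-\Psi(a)\le0 .
$$

*Step 3: the smaller supplier.* We have $\Delta_1/m_1=a-x+\int_z^wg_1$. By (9), it suffices to show that
$$
I:=\int_z^{H(z)}g_1\le x-a .
$$
Put $\zeta=\gamma/(1+\gamma^2)$, which is less than $\min\{\gamma,1/\gamma\}$. For $v\le\min\{\gamma,1/\gamma\}$,
$$
\Phi(v)=\frac{v^2}{2\gamma},\qquad\Psi(v)=v-\frac{\gamma v^2}2,\qquad J(v)=v-\frac{v^2}{2\zeta}.
$$
So the concave function $J$ is maximized at $\zeta$, and $I\le J(z)\le\zeta/2\le1/4$. We distinguish three cases.

*Case 1: $a\ge\zeta$.* By (8) and (9), $I\le J(z)\le J(a)\le H(a)-a\le x-a$.

*Case 2: $a=0$.* We use Proposition 2. If $\gamma\ge1$, it gives $x\ge\sqrt2-1>1/4\ge I$. If $\gamma<1$, then $\sqrt{2\gamma}\le\frac12+\gamma\le1+2\gamma^2$, so it gives $x\ge\zeta/2\ge I$.

*Case 3: $0<a<\zeta$.* Put $M=\min\{\zeta/2,\gamma/4\}$, which is at most $\kappa/4$. We show that $x-a\ge M$ and that $I\le M$.

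Proposition 2 gives $x\ge(\sqrt2-1)\kappa\ge3M/2$. This proves $x-a\ge M$ when $a\le M/2$. For $M/2\le a\le\zeta$, by (9) and concavity it suffices to check $H(v)-v\ge M$ at the two endpoints. At $v=\zeta$ this follows from (8). At $v=M/2$ it follows from
$$
\Psi(M/2)-\Phi(3M/2)=\frac M8\Big(4-\gamma M-\frac{9M}\gamma\Big)\ge\frac M8\Big(4-\frac12-\frac94\Big)>0 .
$$

It remains to show that $I\le\gamma/4$. If $\gamma\ge1$, this follows from $I\le1/4$. Let $\gamma<1$. Since $a>0$, we have $m_1<1$, so $\gamma_1=\theta\ge1$ and $g_1(s)\le s$. With $h=H(z)$, it therefore suffices to show that $h^2-z^2\le\gamma/2$. Because $\gamma<1$, the formula $\Psi(z)=z-\gamma z^2/2$ holds on all of $[0,1]$.

- If $h\le\gamma$, then $\Phi(h)=h^2/(2\gamma)$, and
$$
h^2-z^2=2\gamma z-(1+\gamma^2)z^2\le\frac{\gamma^2}{1+\gamma^2}\le\frac\gamma2 .
$$
- If $h>\gamma$, then $\Phi(h)=h-\gamma/2$, so $h-z=\gamma(1-z^2)/2\le h(1-z^2)/2$. Thus $h\le2z/(1+z^2)$, and
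$$
h^2-z^2\le\frac\gamma2\cdot\frac{z(1-z^2)(3+z^2)}{1+z^2}.
$$
The last fraction is at most $1$ exactly when $(2z-1)(z^2+z-1)+z^5\ge0$. For $z\le1/2$, both factors of the product are nonpositive. For $z=1/2+t$ with $t\ge0$, the product is at least $4t^2-t/2\ge-1/64$, while $z^5\ge1/32$.

Hence $\Delta_1\le0$ in all cases. ∎

## Appendix C: Proofs of the Oligopoly Model

### Proof of Lemma 2

In both parts, let $a_i$ be the larger of $\mu_i$ and $F_i^{-1}(1/\lambda)$. Let $\sigma$ be the profile on $S$ at which every supplier offers $a_i$ at the cap. Set $D=\sum_{i\in S}a_i-E$, where $0<E\le\min_i|\mu_i-F_i^{-1}(1/\lambda)|$.

Since $E<\min_ia_i$, no offer is truncated and Lemma 1 applies at every profile. At every profile other than $\sigma$, total supply is at most $D$, so all losses vanish. It remains to analyze $\sigma$.

(a) At $\sigma$, everyone in $S$ has storage. Lemma 1 gives $\mu_i(1-l)\le E$ for all $i$, with equality for at least one. Hence $1-l=E/\max_j\mu_j$, and $L_i=\mu_i(1-l)$.

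(b) At $\sigma$, only $k$ lacks storage. As $E\to0$, Lemma 1(ii) gives
$$
\int_l^1y_k\le\int_0^1\big(y_k(s)-a_k+E\big)^+ds=o(E), \tag{10}
$$
because $y_k$ increases strictly to $a_k$. Thus $1-l=o(E)$, uniformly over equilibria. The function $y_k$ is continuously differentiable near $1$, so $a_k-y_k(l)=o(E)$ as well.

If some $i\ne k$ were marginal, we would have $E\le\mu_i(1-l)+a_k-y_k(l)=o(E)$. This is false for small $E$, so $k$ is marginal. His rivals' offers are constant, so the inequality in (10) is an equality. This determines a unique $l<1$, and we take $\omega_i=\int_l^1y_i$. ∎

### Proof of Theorem 3

Expand each $U_i$ and $\Pi_i$ in the monomials $\varphi_S=\prod_{j\in S}\varphi_j$. It suffices to make the coefficients of $\varphi_S$ in $U_i$ and $\Pi_i$ agree whenever $i\in S$.

Process the sets $S$ with $|S|\ge2$ in order of decreasing size. A slot with active set $S$ contributes $V_i(1)-L_i$ to each $i\in S$, where $V_i(1)$ is affine in $\varphi_i$. It involves only monomials indexed by subsets of $S$, so it does not disturb the sets already processed. We add two slots for $S$.

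1. The slot of Lemma 2(b) adds $\omega_i>0$ to the coefficient of $\varphi_S$ in $\Pi_i$. Scale it until this coefficient exceeds its target by some $d_i>0$, for every $i\in S$.
2. Take the slot of Lemma 2(a) with outputs $d_iX^+$. It subtracts a positive multiple of the vector $(d_i)_{i\in S}$ from these coefficients. Scale it so that it subtracts exactly $(d_i)_{i\in S}$.

Finally, add a slot in which all suppliers are active and demand exceeds every possible total offer. By (1), it adds a positive amount to the coefficient of $\varphi_i$ in $\Pi_i$. Scale it until each of these coefficients exceeds its target, and let $C_i$ be the excess.

The construction uses $2(2^n-n-1)+1$ slots. ∎

### Proof of Theorem 4

We use two results on directed graphs without loops. Let $N_i$ be the set of in-neighbours of vertex $i$.

- It is NP-complete to decide whether some $\varphi\in\{0,1\}^n$ has $\varphi_i=1$ exactly when $\varphi_j=0$ for all $j\in N_i$ [9, Theorem 3.1]. This is the classical kernel problem.
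- For some constant $\epsilon>0$, the following problem is PPAD-hard [9, Definition 4.3 and Theorem 4.7]. Given a graph and a threshold $\tau\in(\epsilon,1-\epsilon)$, find $\xi\in[0,1]^n$ such that $\xi_i\le\epsilon$ whenever $\sum_{j\in N_i}\xi_j>\tau+\epsilon$, and $\xi_i\ge1-\epsilon$ whenever $\sum_{j\in N_i}\xi_j<\tau-\epsilon$.

We may take $\epsilon$ rational and discard isolated vertices. For the first problem, take $\tau=1/2$. Put $\delta=\epsilon/n$ and $\nu=\lambda/(\lambda-2)$.

For each arc $j\to i$, create a slot in which only $i$ and $j$ are active. Give them uniform outputs with $\mu_j=\nu$ and $\mu_i=\nu/\delta$, and let $D=\mu_i+\mu_j-1$. For these outputs, $\mu-F^{-1}(1/\lambda)=\mu(1-2/\lambda)\ge1$. So Lemma 2(a) applies with $E=1$, and it gives
$$
L_i=\varphi_i\varphi_j,\qquad L_j=\delta\varphi_i\varphi_j .
$$

In each slot, storage raises an active supplier's $V(1)$ by $\mu(1-1/\lambda)>1$. Let $C_i$ be the sum of these amounts over supplier $i$'s slots, minus $\tau$. Then $C_i>0$, and the market has polynomial size.

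If each supplier $j$ invests with probability $\xi_j$, supplier $i$'s net gain from investing is
$$
\tau-\sum_{j\in N_i}\xi_j-\delta\sum_{j:\,i\in N_j}\xi_j ,
$$
where the last subtracted term lies in $[0,\epsilon)$.

At a pure profile, this gain is positive if no in-neighbour invests, and negative otherwise. The pure equilibria are therefore exactly the solutions of the first problem, which proves (b). The directed triangle has no solution, which proves (a).

At a mixed equilibrium, $\sum_{j\in N_i}\xi_j>\tau+\epsilon$ forces $\xi_i=0$, and $\sum_{j\in N_i}\xi_j<\tau-\epsilon$ forces $\xi_i=1$. Every mixed equilibrium therefore solves the second problem, which proves (c). ∎
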